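# Estimating the error variance with the cross-validated natural and organic lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural lasso and the organic lasso of Yu and Bien estimate the error variance of a linear model by the optimal value of a penalized least-squares problem. With a theoretically chosen penalty and coefficients of bounded $\ell_1$ norm, both have error $O\{(n^{-1}\log p)^{1/2}\}$ for every design. In practice the penalty is often cross-validated. We determine the worst-case order of the error after $K$-fold cross-validation, for Gaussian designs with arbitrary correlations. It is $(n^{-1}\log p)^{1/4}$, because the penalty that predicts best can exceed the noise level by a power of $n$. The residual sum of squares from the cross-validated lasso keeps the faster rate, and so does the natural lasso once its penalty is capped. We also find the dependence on the $\ell_1$ norm and the signal-to-noise ratio. Although the two methods share a solution path, the organic lasso has a larger worst-case downward error, by a factor of $\log p$. Finally, we locate the order of the $\ell_1$ norm beyond which all these estimators can converge to zero.

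## 1 Introduction

Consider the linear model
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X\in\mathbb R^{n\times p}$ and $p\ge n$. Yu and Bien (2019) propose to estimate $\sigma^2$ by
$$\min_{\beta\in\mathbb R^p}\Big(\frac1n\|y-X\beta\|_2^2+2\lambda\|\beta\|_1^q\Big).\tag{1}$$
The choice $q=1$ gives the natural lasso $\hat\sigma^2_\lambda$, and $q=2$ gives the organic lasso $\check\sigma^2_\lambda$. The penalty term is meant to offset the downward bias of the residual sum of squares.

These estimators have guarantees that place no restriction on the correlations among the columns of $X$. If $\|\beta^*\|_1\le R\sigma$ and $\lambda$ is a suitable multiple of $\sigma(n^{-1}\log p)^{1/2}$, the relative error of the natural lasso is of order at most
$$\Delta=R\Big(\frac{\log p}{n}\Big)^{1/2}.$$
The organic lasso has the same rate when $R$ is of constant order.

That value of $\lambda$ involves $\sigma$, and the theoretical value for the organic lasso performs poorly in simulations. Yu and Bien therefore use cross-validation in much of their numerical work. They also note that the two methods trace the same path of coefficients but behave differently under cross-validation. Neither cross-validated estimator is covered by their theory.

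There is reason for doubt, since cross-validation aims at prediction. The penalty term in (1) is proportional to the inner product of the fitted values with the residuals. It is thus of first order in the amount of shrinkage, while the prediction error is of second order. We ask whether a penalty that is good for prediction must also be good for estimating $\sigma^2$.

We answer this question for Gaussian designs with an arbitrary correlation matrix. Let $\tau\ge\Delta$ bound the signal-to-noise ratio, and suppose that $\Delta\log p$ is below a small constant. The worst-case relative errors after cross-validation are then as follows.

| Estimator | Upward error | Downward error |
|---|---|---|
| Natural lasso | $(\tau\Delta)^{1/2}$, sharp | $O(\Delta)$ |
| Organic lasso | $(\tau\Delta)^{1/2}$, sharp | $\Delta\log p$, sharp |
| Lasso residual sum of squares, with or without a degrees-of-freedom correction | $O(\Delta)$ | $O(\Delta)$ |

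Theorem 3 gives the upper bounds. Theorems 5 and 6 show that the entries marked sharp cannot be replaced by anything of smaller order.

The rate $(\tau\Delta)^{1/2}$ is the geometric mean of the original guarantee $\Delta$ and the error $\tau$ of the estimator $n^{-1}\|y\|_2^2$, which ignores $X$. For $R=\tau=1$ it equals $(n^{-1}\log p)^{1/4}$, and it is attained by a design whose correlations all tend to $1/4$. The restriction on $\Delta\log p$ is also needed. If $\Delta\log p\to\infty$, every estimator in the table can tend to zero, even when $\Delta\to0$.

## 2 Cross-validated optimal values

The rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$. Put $\|v\|_\Sigma^2=v^T\Sigma v$. Let $\mathcal P(R,\tau)$ be the set of models in which $\Sigma$ is positive definite with unit diagonal and
$$\|\beta^*\|_1\le R\sigma,\qquad \|\beta^*\|_\Sigma^2\le\tau\sigma^2 .$$
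There is no bound on the eigenvalues of $\Sigma$ or on the support of $\beta^*$. We write
$$\ell=\log p,\qquad \delta=(\ell/n)^{1/2},\qquad \Delta=R\delta,$$
and assume that $R\ge1$ and $\Delta\le\tau\le R^2$. When $\tau=R^2$, the second constraint follows from the first.

Fix $K\ge2$ and split the sample into $K$ folds of equal size. Their complements are the training sets $T_1,\dots,T_K$, each of size $N=n-n/K$. The symbols $c$ and $C$ denote positive constants that depend only on $K$. For an index set $I$, let $\langle u,v\rangle_I=|I|^{-1}\sum_{i\in I}u_iv_i$, with norm $\|\cdot\|_I$. The subscript $n$ refers to the full sample.

For given $q$ and $\lambda$, let $F$ be the objective in (1), and let
$$F_k(\beta)=\|y-X\beta\|_{T_k}^2+2\lambda\|\beta\|_1^q .$$
Denote their minimizers by $\hat\beta$ and $\hat\beta^{(k)}$. Cross-validation selects any minimizer $\lambda_{\rm cv}$ of
$$\sum_{k=1}^K\|y-X\hat\beta^{(k)}\|_{T_k^c}^2$$
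over a nonrandom grid $\Lambda\subset(0,\infty)$ with at most $p^2$ points. This is done separately for each $q$.

Evaluating (1) at $\lambda_{\rm cv}$ gives $\hat\sigma^2_{\rm cv}$ when $q=1$ and $\check\sigma^2_{\rm cv}$ when $q=2$. From the cross-validated fit with $q=1$ we also form
$$\hat\sigma^2_{\rm naive}=\frac{\|y-X\hat\beta\|_2^2}{n},\qquad \hat\sigma^2_{\rm df}=\frac{\|y-X\hat\beta\|_2^2}{n-\hat s},$$
where $\hat s$ is the number of nonzero coefficients. The second estimator is the one recommended by Reid et al. (2016). We compare all four with the oracle $\bar\sigma^2=\|\varepsilon\|_n^2$, whose relative error $O_p(n^{-1/2})$ is negligible here.

An optimal value passes easily from the training sets to the full sample.

**Lemma 1.** *For each $q$ and $\lambda$,*
$$\min F\ge\frac1K\sum_k\min F_k,\qquad \sum_k\|X(\hat\beta^{(k)}-\hat\beta)\|_n^2\le\sum_k\{F(\hat\beta^{(k)})-F_k(\hat\beta^{(k)})\}.$$

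*Proof.* The first inequality holds because $F=K^{-1}\sum_kF_k$. The second follows from the first and from $F(\beta)-\min F\ge\|X(\beta-\hat\beta)\|_n^2$. ∎

Chetverikov et al. (2021) use this last inequality in a similar way. All remaining proofs are in the Appendices.

## 3 Error bounds after cross-validation

Cross-validation controls the prediction error of the training fits on new data. It does not directly control how much of the training noise they absorb. The next lemma connects the two, however small $\lambda$ may be.

**Lemma 2.** *Fix $r$ with $\delta\le r\le c\ell^{-1/2}$. With probability at least $1-C/n$, the following holds for all $q$, $k$ and $\lambda\in\Lambda$. If $h=\hat\beta^{(k)}-\beta^*$ satisfies $\|h\|_\Sigma\le\sigma r$, then on $T_k$*
$$Xh=d\,\varepsilon+u,\qquad \langle u,\varepsilon\rangle_{T_k}=0,\qquad |d|\le C\ell r^2,\qquad \|u\|_{T_k}\le2\sigma r .$$

**Theorem 3.** *Suppose that $\Delta\log p\le c$ and that $\Lambda$ meets both $[8\sigma\delta,16\sigma\delta]$ and $[8\delta/R,16\delta/R]$. For every model in $\mathcal P(R,\tau)$, with probability at least $1-C/n$,*
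$$-C\Delta\le\frac{\hat\sigma^2_{\rm cv}-\bar\sigma^2}{\sigma^2}\le C(\tau\Delta)^{1/2},\qquad -C\Delta\log p\le\frac{\check\sigma^2_{\rm cv}-\bar\sigma^2}{\sigma^2}\le C(\tau\Delta)^{1/2},$$
*and*
$$|\hat\sigma^2_{\rm naive}-\bar\sigma^2|+|\hat\sigma^2_{\rm df}-\bar\sigma^2|\le C\sigma^2\Delta .$$

The natural lasso loses accuracy only in the upward direction, so it is easy to repair.

**Corollary 4.** *Under the conditions of Theorem 3, let $\tilde\lambda=\min(\lambda_{\rm cv},8\delta\hat\sigma_{\rm naive})$, with $q=1$. Then $|\hat\sigma^2_{\tilde\lambda}-\bar\sigma^2|\le C\sigma^2\Delta$ with probability at least $1-C/n$.*

The closest earlier result without eigenvalue conditions is due to Chatterjee and Jafarov (2015). They analyze the residual sum of squares after a modified two-fold procedure and obtain an error of order $(n^{-1}\log p)^{1/4}$ for bounded $R$. Their design is fixed, which is more general than ours. For Gaussian designs, Theorem 3 gives the square of their rate, and it applies to ordinary cross-validation.

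Homrighausen and McDonald (2017) prove consistency in prediction over a restricted range of tuning parameters. Chetverikov et al. (2021) obtain nearly optimal prediction rates under sparsity and eigenvalue conditions. From them we take the idea of bounding $\hat s$ through the degrees-of-freedom identity of Zou et al. (2007), whose fluctuations are studied by Bellec and Zhang (2021). We use an exponential version, Lemma 9. We know of no earlier bound for $\hat\sigma^2_{\rm cv}$ or $\check\sigma^2_{\rm cv}$.

The difference between the two downward errors arises in refitting. A penalty suited to $N$ observations tends to be somewhat large for $n$ observations; see Lei (2020) and the recent preprint arXiv:2612.48699. We show that this margin protects the refitted lasso from overfitting. The organic lasso can lose the margin, because its effective lasso penalty $2\lambda\|\hat\beta\|_1$ changes with the fit.

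## 4 Sharpness of the bounds

### 4.1 A one-factor design

In this section $n\to\infty$, and $p$, $R$ and $\tau$ may depend on $n$. We take $\sigma=1$ and
$$\Lambda=\{j/n^2:n\le j\le n^2\},$$
a grid to which Theorem 3 applies. Both lower bounds use models of the form
$$X_j=a_jZ+(1-a_j^2)^{1/2}W_j,\qquad \beta_j^*=\frac Rs\,1\{j\in S\},\qquad |S|=s.\tag{2}$$
Here $Z,W_1,\dots,W_p$ are independent $N(0,I_n)$ vectors. The loading $a_j$ takes one value on $S$ and a smaller value off $S$. Equal loadings would give the equicorrelated design used in the simulations of Yu and Bien.

### 4.2 Overestimation

**Theorem 5.** *Suppose that $p\ge R^2n$, $\Delta\log p\le c$ and $\tau\ge C\Delta$. There are models of the form (2) in $\mathcal P(R,\tau)$ such that, with probability tending to one,*
$$\min(\hat\sigma^2_{\rm cv},\check\sigma^2_{\rm cv})\ge\bar\sigma^2+c(\tau\Delta)^{1/2},$$
*and the cross-validated lasso penalty is at least $c(\tau\Delta)^{1/2}/R$.*

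In these models the two loadings differ by a small relative amount $\eta$. The variables in $S$ therefore represent the common factor at a slightly lower $\ell_1$ cost than the others. At the usual penalty level, noise hides this advantage. A penalty of order $\delta/\eta$ reveals it, and the improvement in selection outweighs the additional shrinkage. The residual sum of squares is only mildly affected by that shrinkage, but the optimal value includes the whole penalty.

The scale $\delta/\eta$ is familiar from support recovery under an irrepresentable condition (Wainwright, 2009). Here it is also the scale required for the best prediction. For $R=\tau=1$, the selected penalty is at least of order $(n^{-1}\log p)^{1/4}$. This is opposite to the usual concern that cross-validation chooses too small a penalty (Chetverikov et al., 2021).

Randomness in the validation errors is not the cause. The proof applies unchanged if $\lambda$ minimizes the true prediction error of the training fits.

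Theorems 3 and 5 also determine the range of consistency. Let $p\ge n^2$ grow polynomially in $n$, and take $\tau=R^2$. Each of the two cross-validated optimal values is uniformly consistent over $\mathcal P(R,R^2)$ if and only if
$$R=o\{(n/\log p)^{1/6}\}.$$
With theoretical tuning, the bounds of Yu and Bien allow the exponent $1/2$ for the natural lasso and $1/4$ for the organic lasso.

### 4.3 Underestimation

**Theorem 6.** *Suppose that $p\ge n^2$, $\log^3p=o(n)$ and $\Delta\to0$.*

*(a) Let $\Delta\log p$ be bounded, and let $e_n=o(\Delta\log p)$ be positive. There are models of the form (2) in $\mathcal P(R,\tau)$ such that $\check\sigma^2_{\rm cv}\le\bar\sigma^2-e_n$ with probability tending to one.*

*(b) Let $\Delta\log p\to\infty$. There are models of the form (2) in $\mathcal P(R,\tau)$ such that $\hat\sigma^2_{\rm cv}$, $\check\sigma^2_{\rm cv}$, $\hat\sigma^2_{\rm naive}$ and $\hat\sigma^2_{\rm df}$ all tend to zero in probability.*

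Thus there is a transition at $R\asymp n^{1/2}(\log p)^{-3/2}$. Below a small multiple of this value, the downward error of the cross-validated natural lasso is $O(1/\log p)$. For $R$ of any larger order, it can be all of $\sigma^2$.

The mechanism is related to benign overfitting. Wang et al. (2022) show that minimum $\ell_1$-norm interpolation of noise costs only order $1/\log(p/n)$ in prediction. In our models, the null variables that absorb noise also reconstruct the common factor. Cross-validation therefore prefers a fit that uses many of them.

**Remark 7.** Yu and Bien also try fixed organic penalties of order $n^{-1}\log p$, and conjecture that these may give a sharper rate. They do not give a uniform guarantee. If $\Sigma=I$, $\beta^*=0$, $p\ge n^2$ and $\lambda\le An^{-1}\log p$ for a constant $A$, then $\check\sigma^2_\lambda\le2A/(1+2A)+o_p(1)$.

Our results assume Gaussian rows, a fixed number of folds and a nonrandom grid. The case of growing $K$ is of particular interest, since the refitting margin then disappears.

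## Appendix A. Preliminaries

We treat each $q$ separately and rescale so that $\sigma=1$. In Appendices A–C, "with high probability" means with probability at least $1-C/n$. In every application $\ell/n$ is small, so failure probabilities $e^{-cn}$ may be summed over $\Lambda$.

Let $I$ be a training set or the full sample. For a fit $\hat\beta$ on $I$, write
$$h=\hat\beta-\beta^*,\qquad \hat\varepsilon=y-X\hat\beta,\qquad \mu=q\lambda\|\hat\beta\|_1^{q-1}.$$
The optimality conditions are
$$|\langle X_j,\hat\varepsilon\rangle_I|\le\mu\ \text{ for all }j,\qquad \langle X_j,\hat\varepsilon\rangle_I=\mu\,\mathrm{sign}(\hat\beta_j)\ \text{ if }\hat\beta_j\ne0.\tag{3}$$
Thus a nonzero organic fit is a lasso fit with penalty $\mu$. Almost surely the columns are in general position. For every response and penalty, the fit is then unique and its active columns are linearly independent (Tibshirani, 2013).

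The optimal value equals $\|\hat\varepsilon\|_I^2+(2/q)\mu\|\hat\beta\|_1$. From (3),
$$\|Xh\|_I^2\le\langle\varepsilon,Xh\rangle_I+\mu(\|\beta^*\|_1-\|\hat\beta\|_1).\tag{4}$$
Gaussian and chi-squared tail bounds give, with high probability,
$$|\|\varepsilon\|_I-1|\le C\delta,\qquad \max_j|\langle X_j,\varepsilon\rangle_I|\le4\delta,\qquad \|X\beta^*\|_I^2\le2\tau.\tag{5}$$

Call $\lambda$ *large* if $\lambda\ge8\delta/R^{q-1}$. On (5), a large $\lambda$ implies
$$\|\hat\beta\|_1\le3R,\qquad \|h\|_1\le4R.\tag{6}$$
Indeed, if $\|\hat\beta\|_1>3R$, then $\mu\ge8\delta$, and the right side of (4) is at most $12\delta R-4\delta\|\hat\beta\|_1<0$.

We use the matrix deviation inequality (Liaw et al., 2017) in the following form. Let $\xi\sim N(0,\Sigma)$, and let $\mathcal T\subset\{v:\|v\|_\Sigma\le1\}$ be symmetric, with width $w=E\sup_{v\in\mathcal T}\xi^Tv$. With probability at least $1-2e^{-x^2}$,
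$$\sup_{v\in\mathcal T}\big|\|Xv\|_I-\|v\|_\Sigma\big|\le C|I|^{-1/2}(w+x).$$
Apply this to $\mathcal T_b=\{v:\|v\|_\Sigma\le1,\ b\|v\|_1\le1\}$ and use homogeneity. There is a constant $c_1>0$ such that, if $\mathcal T_b$ has width at most $c_1n^{1/2}$, then with probability at least $1-2e^{-cn}$, for all $v$,
$$\|v\|_\Sigma\le2\|Xv\|_I+b\|v\|_1,\qquad \|Xv\|_I\le2\|v\|_\Sigma+b\|v\|_1.\tag{7}$$
Since $E\|\xi\|_\infty\le2\ell^{1/2}$, we may always take $b=C\delta$. This is the value meant unless another is stated.

**Lemma 8.** *With high probability, the errors $h_{k,\lambda}$ of the training fits satisfy*
$$\sum_k\|h_{k,\lambda_{\rm cv}}\|_\Sigma^2\le4\min_{\lambda\in\Lambda}\sum_k\|h_{k,\lambda}\|_\Sigma^2+C\delta^2 .$$

*Proof.* Condition on the training data, and put $h=h_{k,\lambda}$. With probability at least $1-Cp^{-3}$,
$$\big|\|Xh\|_{T_k^c}^2-\|h\|_\Sigma^2\big|\le\tfrac14\|h\|_\Sigma^2,\qquad |\langle\varepsilon,Xh\rangle_{T_k^c}|\le C\delta\|h\|_\Sigma .$$
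The validation error minus $\|\varepsilon\|_{T_k^c}^2$ then lies between $\|h\|_\Sigma^2/2-C\delta^2$ and $2\|h\|_\Sigma^2+C\delta^2$. Take a union bound and sum over $k$. ∎

**Lemma 9.** *Fix $I$, $q$ and $\lambda$, and restrict all vectors to $I$. Each of the following holds with probability at least $1-e^{-x}$:*
$$(\hat s-1)\log2\le\varepsilon^TXh+\tfrac12\|Xh\|_2^2+x,\tag{8}$$
$$(|I|-\hat s+1)\log2\ge\tfrac12\varepsilon^T\hat\varepsilon-\tfrac18\|\hat\varepsilon\|_2^2-x.\tag{9}$$

*Proof.* Condition on $X$ and put $f(\varepsilon)=Xh$. The fitted value is a proximal map of $y$. Hence $f$ is the Lipschitz gradient of a convex function, and its Jacobian $H$ is symmetric and positive semidefinite almost everywhere.

Let $v$ be supported on the active set, with $v^T\mathrm{sign}(\hat\beta)=0$. For small $|t|$, replacing $(y,\hat\beta)$ by $(y+tXv,\hat\beta+tv)$ preserves the residual, the signs and the $\ell_1$ norm. It therefore preserves (3), and $HXv=Xv$. Thus $H$ has at least $\hat s-1$ eigenvalues equal to one, and $\det(\mathrm{Id}+H)\ge2^{\hat s-1}$.

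The map $\Psi(\varepsilon)=\varepsilon+f(\varepsilon)$ is Lipschitz and strongly monotone, so it is injective. Changing variables in the Gaussian integral gives
$$E\big[\det\{\nabla\Psi(\varepsilon)\}\exp\{(\|\varepsilon\|_2^2-\|\Psi(\varepsilon)\|_2^2)/2\}\big]\le1 .$$
Markov's inequality yields (8). For (9), apply the same argument to $\Psi/2=\varepsilon-\hat\varepsilon/2$, whose Jacobian determinant is at least $2^{\hat s-1-|I|}$. ∎

We always take $x=3\ell$, so that (8) and (9) hold over the whole grid with high probability.

## Appendix B. Proof of Lemma 2

Restrict the data to a training set $I$, and define
$$\xi=X^T\varepsilon/\|\varepsilon\|_2,\qquad X_\perp=X-\varepsilon\xi^T/\|\varepsilon\|_2 .$$
Given $\varepsilon$, the vector $\xi$ is $N(0,\Sigma)$ and is independent of $X_\perp$. If $v$ is a function of $(\varepsilon,\xi)$, then $\|X_\perp v\|_2^2$ is conditionally distributed as $\|v\|_\Sigma^2\chi^2_{N-1}$. Hence
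$$\|X_\perp v\|_I\le2\|v\|_\Sigma\tag{10}$$
with probability at least $1-e^{-N/2}$.

Set $d=\xi^Th/\|\varepsilon\|_2$ and $u=X_\perp h$. The objective at $\beta^*+v$ is $\Phi(v)+\|X_\perp v\|_I^2$, where
$$\Phi(v)=N^{-1}(\|\varepsilon\|_2-\xi^Tv)^2+2\lambda\|\beta^*+v\|_1^q .$$
Let $\tilde v$ be the minimizer of $\Phi$ over $\{\|v\|_\Sigma\le r\}$ that has least norm. It depends only on $(\varepsilon,\xi)$. If $\|h\|_\Sigma\le r$, then $\Phi(h)\ge\Phi(\tilde v)$. Optimality of $h$ and (10) now give
$$\|u\|_I\le\|X_\perp\tilde v\|_I\le2r .$$

It remains to bound $d$. The vector $h$ lies in the span of $\beta^*$ and $\hat s$ coordinate vectors. For each $j$ there are at most $p^j$ such spans with $j$ coordinate vectors. On each one, $\sup|\xi^Tv|/\|v\|_\Sigma$ is a chi variable with at most $j+1$ degrees of freedom. A union bound gives, with high probability,
$$|\xi^Th|\le Cr\{(\hat s+1)\ell\}^{1/2}.$$
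Substitute this and $\|Xh\|_2^2\le(\xi^Th)^2+4Nr^2$ into (8):
$$\hat s+1\le C\big[r\{n(\hat s+1)\ell\}^{1/2}+(\hat s+1)\ell r^2+nr^2+\ell\big].$$
Since $\ell r^2$ is small and $\ell\le nr^2$, we obtain $\hat s+1\le Cn\ell r^2$. Therefore $|d|\le C\ell r^2$. ∎

## Appendix C. Proof of Theorem 3 and Corollary 4

Take a grid point in $[8\delta/R^{q-1},16\delta/R^{q-1}]$. At this point, (6) gives $\mu\le96\delta$. Then (4), (5) and (7) give $\|h\|_\Sigma^2\le C\Delta$ on every training set. By Lemma 8, the errors $h_k$ of the selected training fits satisfy
$$\|h_k\|_\Sigma\le r:=C\Delta^{1/2}.$$
Lemma 2 applies with this $r$, because $\Delta\ell$ is small.

Each selected training value is at least $(1-d)^2\|\varepsilon\|_{T_k}^2\ge\|\varepsilon\|_{T_k}^2-C\Delta\ell$. Since $\bar\sigma^2=K^{-1}\sum_k\|\varepsilon\|_{T_k}^2$, Lemma 1 proves the lower bound for $\check\sigma^2_{\rm cv}$.

From now on, $h$ is the error of the full-sample fit at $\lambda_{\rm cv}$. We will show that
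$$\|Xh\|_n^2+|\langle\varepsilon,Xh\rangle_n|\le C\Delta\tag{11}$$
whenever $\lambda_{\rm cv}$ is large or $q=1$.

**Large penalties.** By (6) and (7), $\|Xh_k\|_n^2\le C\Delta$. By (5) and (6), the inner products of $\varepsilon$ with $Xh_k$ and $Xh$ are at most $16\Delta$ in absolute value, on the training sets and on the full sample. Thus
$$F(\hat\beta^{(k)})-F_k(\hat\beta^{(k)})\le\bar\sigma^2-\|\varepsilon\|_{T_k}^2+C\Delta .$$
Summing over $k$ and applying Lemma 1 proves (11). Moreover, by (3),
$$\mu\|\hat\beta\|_1=\langle X\hat\beta,\varepsilon-Xh\rangle_n\le12\Delta+\|X\beta^*\|_n\|Xh\|_n\le C(\tau\Delta)^{1/2}.$$
This proves both upper bounds on the optimal values in this case.

**Small penalties.** If $\lambda_{\rm cv}$ is not large, then $\min F\le F(\beta^*)\le\bar\sigma^2+16\Delta$. This completes the upper bounds on the optimal values. We still need (11) for $q=1$.

Put $\kappa=(N/n)^{1/2}<1$ and $\gamma=(1-\kappa)/5$. Define
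$$M_\lambda(\xi)=\max_{\|v\|_\Sigma\le1}\{\xi^Tv-(1-3\gamma)n^{1/2}\lambda\|v\|_1\}\ge0 .$$
This is a 1-Lipschitz function of $\Sigma^{-1/2}\xi$. Form $\xi$ as in Appendix B, either from $T_1$ or from the full sample. In both cases $\xi\sim N(0,\Sigma)$, so with high probability $|M_\lambda(\xi)-EM_\lambda|\le C\ell^{1/2}$ for all $\lambda\in\Lambda$.

First work on $T_1$. For each $\lambda$, let $v$ be the maximizer of least norm in $M_\lambda(\xi)$. Then $\xi^Tv\ge0$, and (10) applies to $v$. At $\lambda=\lambda_{\rm cv}$, Lemma 2 and (5) give $(1-d)\|\varepsilon\|_{T_1}\ge1-2\gamma$. The training residual is $(1-d)\varepsilon-u$, so (3) yields
$$\lambda\|v\|_1\ge\langle Xv,(1-d)\varepsilon-u\rangle_{T_1}\ge(1-2\gamma)N^{-1/2}\xi^Tv-4r .$$
Since $\kappa\le(1-2\gamma)(1-3\gamma)$, it follows that $M_\lambda(\xi)\le4n^{1/2}r$. Hence $\lambda_{\rm cv}$ belongs to the nonrandom set
$$\Lambda_0=\{\lambda\in\Lambda:EM_\lambda\le C(n\Delta)^{1/2}\}.$$

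Now work on the full sample, and let $\lambda\in\Lambda_0$. Concentration of $M_\lambda$, homogeneity and (5) give, for all $v$,
$$|\langle\varepsilon,Xv\rangle_n|\le(1-2\gamma)\lambda\|v\|_1+C\Delta^{1/2}\|v\|_\Sigma .$$
For $b=2\lambda/c_1$, the width of $\mathcal T_b$ is at most $EM_\lambda+n^{1/2}\lambda/b\le c_1n^{1/2}$. Thus (7) holds with this $b$, simultaneously over $\Lambda_0$. As $\Delta$ is small, we obtain
$$|\langle\varepsilon,Xv\rangle_n|\le(1-\gamma)\lambda\|v\|_1+C\Delta^{1/2}\|Xv\|_n.\tag{12}$$
Insert (12) into (4), and use $\|\beta^*\|_1-\|\hat\beta\|_1\le2R-\|h\|_1$. At $\lambda=\lambda_{\rm cv}<8\delta$ this gives
$$\|Xh\|_n^2+\gamma\lambda\|h\|_1\le C\Delta^{1/2}\|Xh\|_n+16\Delta .$$
Both terms on the left are therefore at most $C\Delta$. A second use of (12) proves (11).

**Conclusion.** For $q=1$, (11) gives $|\hat\sigma^2_{\rm naive}-\bar\sigma^2|\le C\Delta$. Together with (8), it also gives $\hat s\le Cn\Delta$, and hence the bound for $\hat\sigma^2_{\rm df}$. The remaining lower bound follows from $\hat\sigma^2_{\rm cv}\ge\hat\sigma^2_{\rm naive}$. This proves Theorem 3.

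For Corollary 4, put $\lambda'=8\delta\hat\sigma_{\rm naive}$, which lies in $[4\delta,16\delta]$. Lemma 2 of Yu and Bien (2019) is the deterministic statement that $|\hat\sigma^2_\lambda-\bar\sigma^2|\le2\lambda\|\beta^*\|_1$ whenever $\lambda\ge n^{-1}\|X^T\varepsilon\|_\infty$. By (5), it gives $|\hat\sigma^2_{\lambda'}-\bar\sigma^2|\le32\Delta$. The optimal value is nondecreasing in $\lambda$, so $\hat\sigma^2_{\tilde\lambda}=\min(\hat\sigma^2_{\rm cv},\hat\sigma^2_{\lambda'})$. The result follows from Theorem 3. ∎

## Appendix D. Proof of Theorem 5

All statements in this appendix hold with probability tending to one. Let $\zeta>0$ be a small constant; the constants $C$ below do not depend on it. Set
$$s=\lceil R/\delta\rceil,\qquad a=\frac{\tau^{1/2}}{2R},\qquad \lambda_*=\zeta a\Delta^{1/2},\qquad \eta=\frac{8\delta}{\lambda_*}=\frac{16}{\zeta}\Big(\frac\Delta\tau\Big)^{1/2}.$$
After choosing $\zeta$, we take the lower bound on $\tau/\Delta$ large enough that $\eta\le1/192$. In (2), let $a_j=a$ on $S$ and $a_j=(1-\eta)a$ off $S$. Then
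$$a\le\tfrac12,\qquad s\to\infty,\qquad s\le p^{1/2},\qquad s\delta^2\sim R^2/s\sim\Delta,\qquad s/n=o(\Delta).$$
Also,
$$\|h\|_\Sigma^2=\Big(\sum_ja_jh_j\Big)^2+\sum_j(1-a_j^2)h_j^2.\tag{13}$$
In particular $\|\beta^*\|_\Sigma^2\le\tau/4+\Delta\le\tau$, so the model belongs to $\mathcal P(R,\tau)$.

If $\|h\|_\Sigma\le C\zeta\Delta^{1/2}$, then (13) gives $\|h_S\|_1\le s^{1/2}\|h\|_2\le R/2$ for small $\zeta$. Consequently,
$$\|\hat\beta\|_1\ge R/2,\qquad \#\{j\in S:\hat\beta_j>0\}\ge s/2.\tag{14}$$

**A large penalty predicts well.** On a training set $I$, consider the lasso at any real $\lambda\in[\lambda_*,12\lambda_*]$. The choice of loadings gives
$$\|\hat\beta\|_1-R\ge\sum_{j\in S}h_j+\|h_{S^c}\|_1\ge a^{-1}\sum_ja_jh_j+\eta\|h_{S^c}\|_1 .$$
The inner products of $\varepsilon$ with $Z$ and $(W_j)_{j\in S}$ form a vector of Euclidean norm at most $C(s/n)^{1/2}$. Also $\max_j|\langle W_j,\varepsilon\rangle_I|\le4\delta$. By (13),
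$$\langle\varepsilon,Xh\rangle_I\le C(s/n)^{1/2}\|h\|_\Sigma+4\delta\|h_{S^c}\|_1 .$$
Since $\lambda\eta\ge8\delta$, inequality (4) becomes
$$\|Xh\|_I^2\le\{\lambda/a+C(s/n)^{1/2}\}\|h\|_\Sigma .$$
By (6) and (7), $\|h\|_\Sigma\le2\|Xh\|_I+C\Delta$. As $\Delta\to0$, we conclude that $\|h\|_\Sigma\le C\zeta\Delta^{1/2}$ throughout the interval.

On this interval, $\|\hat\beta\|_1\in[R/2,3R]$ by (6) and (14). The continuous function $\lambda/(2\|\hat\beta\|_1)$ therefore takes every value in $[\lambda_*/R,2\lambda_*/R]$. By (3), each organic fit with a parameter in that range is one of these lasso fits. The grid meets both ranges. Since $\delta^2=o(\Delta)$, Lemma 8 shows that, for either $q$, every selected training fit satisfies
$$\|h\|_\Sigma\le r:=C\zeta\Delta^{1/2}.$$

**Only large penalties predict this well.** Consider a selected fit on a training set $I$. Lemma 2 gives $\hat\varepsilon=(1-d)\varepsilon-u$, with $|d|\le1/4$ and $\|u\|_I\le2r$.

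Restrict the data to $I$. The variables $g_j=W_j^T\varepsilon/\|\varepsilon\|_2$ are independent standard normals. Let $J$ index the $s$ largest of them outside $S$. Since $s\le p^{1/2}$ and $(p-s)\Pr(g_1>\ell^{1/2}/2)\ge p^{3/4}$ for large $p$,
$$\min_{j\in J}g_j\ge\ell^{1/2}/2,\qquad \sum_{j\in S}g_j^2\le2s .$$
Given $\varepsilon$, the projections of the $W_j$ orthogonal to $\varepsilon$ are independent of $J$. Those indexed by $S\cup J$ form a matrix of operator norm at most $2N^{1/2}$, because $s=o(n)$. Hence
$$\sum_{j\in S\cup J}\langle W_j,u\rangle_I^2\le16r^2 .$$

Now use
$$\langle W_j,\hat\varepsilon\rangle_I=(1-d)\|\varepsilon\|_IN^{-1/2}g_j-\langle W_j,u\rangle_I,$$
together with $rs^{-1/2}\le C\zeta\delta$, $n^{-1/2}=o(\delta)$ and (14). By averaging, there are indices $i\in S$ and $j\in J$ such that
$$\hat\beta_i>0,\qquad |\langle W_i,\hat\varepsilon\rangle_I|\le C\zeta\delta,\qquad \langle W_j,\hat\varepsilon\rangle_I\ge\delta/3-C\zeta\delta .$$
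The common factor cancels in $X_j-(1-\eta)X_i$. By (3), for small $\zeta$,
$$\eta\mu\ge\langle X_j-(1-\eta)X_i,\hat\varepsilon\rangle_I\ge\frac{\sqrt3}{6}\delta-C\zeta\delta\ge\frac\delta4 .$$
Thus $\mu\ge\lambda_*/32\ge48\delta$. For $q=1$ we have $\mu=\lambda_{\rm cv}$, which proves the claim about the penalty.

By (14), $\|h\|_1\le3\|\hat\beta\|_1$. For either $q$ and every $k$, it follows that
$$\min F_k-\|\varepsilon\|_{T_k}^2\ge(\mu-24\delta)\|\hat\beta\|_1\ge\frac{\lambda_*R}{128}=\frac{\zeta}{256}(\tau\Delta)^{1/2}.$$
Lemma 1 completes the proof. ∎

## Appendix E. Proof of Theorem 6 and Remark 7

### E.1 The model

Let $D=D_n>0$ satisfy $\Delta=o(D)$, $D=o(\Delta\ell)$ and $\limsup D<1$. This will be the fraction of the noise that a training fit must absorb in order to predict well. Choose $m>0$ with
$$\Delta\ell^{-1/2}+D/\ell=o(m^2),\qquad m^2=o(\Delta).$$
Take $s=\lceil Rn^{1/2}\rceil$. Then $s/n$, $R^2/s$, $n^{-1/2}$ and $\delta^2$ are all $o(m^2)$.

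Define $t$ by $(p-s)\Pr\{N(0,1)>t\}=2nD$. Since $nD\to\infty$ and $p\ge n^2$, we have $\{1-o(1)\}\ell\le t^2\le2\ell$. In (2), use the loading $m/R$ on $S$ and the loading $a$ off $S$, where
$$\frac{a}{(1-a^2)^{1/2}}=\frac{mt}{DN^{1/2}},\qquad \theta:=t\Big(\frac{1-a^2}{N}\Big)^{1/2}.$$
Thus $a=m\theta/D\to0$ and $\theta\asymp\delta$. The model is in $\mathcal P(R,\tau)$ because $\|\beta^*\|_\Sigma^2\le m^2+R^2/s=o(\Delta)$.

### E.2 The solution path

We first show that on a training set $I$, uniformly over $\beta\in\mathbb R^p$ and with $r=\|\beta-\beta^*\|_\Sigma$,
$$\|y-X\beta\|_I\ge1+\tfrac14\min(r,r^2)-\theta\|\beta_{S^c}\|_1-o_p(m^2).\tag{15}$$

We use Gordon's comparison inequality (Gordon, 1988; Thrampoulidis et al., 2015), in the manner of Koehler et al. (2021). Let $G$ be a standard Gaussian matrix, and let $g,g'$ be independent standard Gaussian vectors of matching dimensions. For continuous $Q$ and minima over a compact set,
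$$\Pr\big[\min_w\{\|Gw\|_2+Q(w)\}<x\big]\le2\Pr\big[\min_w\{\|w\|_2\|g'\|_2-g^Tw+Q(w)\}\le x\big].$$
By exhaustion, this extends to infima over a closed set.

Take $G=(\varepsilon,Z,W)$, restricted to $I$. Then $y-X\beta=Gw$, where $w$ is an injective affine function of $\beta$ and $\|w\|_2^2=1+r^2$ by (13). Label the coordinates of $g$ by the columns of $G$. We have
$$g^Tw\le|g_\varepsilon|+\Gamma r+N^{1/2}\theta\|\beta_{S^c}\|_1,\qquad \Gamma^2=g_Z^2+\sum_{j\in S}g_j^2+\sum_{j\notin S}(|g_j|-t)_+^2 .$$
The overshoot of a standard normal above $t$ is dominated by an exponential variable of rate $t$. Hence $E\Gamma^2\le1+s+8nD/t^2=o(nm^2)$.

Also $\|g'\|_2=N^{1/2}+O_p(1)$ and $(1+r^2)^{1/2}\ge1+0.4\min(r,r^2)$. So $N^{-1/2}(\|w\|_2\|g'\|_2-g^Tw)$ is uniformly bounded below by the right side of (15). The comparison inequality with $Q=N^{1/2}\{\theta\|\beta_{S^c}\|_1-1-\min(r,r^2)/4\}$ proves (15).

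Next put
$$V(d)=\min_{\theta\|\beta\|_1\le d}\|y-X\beta\|_I,\qquad D_1=\min\{2D,(1+D)/2\}.$$
We claim that, uniformly over $0\le d\le D_1$,
$$V(d)\le1-d+C_Dm^2(1-d/D)^2+o_p(m^2),\tag{16}$$
where $C_D$ depends only on $\limsup D$.

To prove this, let $J$ be the set of $j\notin S$ for which $W_j^T\varepsilon/\|\varepsilon\|_2>t$, and let $\bar g$ be the mean of these scores. Then $|J|\ge nD$ with probability tending to one, and $t\le\bar g\le t+O_p(1/t)$. For $\beta=d\,1_J/(\theta|J|)$, the residual is
$$\varepsilon+m(1-d/D)Z+(1-m^2/R^2)^{1/2}\frac Rs\sum_{j\in S}W_j-\frac{dN^{1/2}}{t|J|}\sum_{j\in J}W_j .$$
In the norm $\|\cdot\|_I$, its component along $\varepsilon$ is $1-d\bar g/t+O_p(n^{-1/2})$. With probability tending to one, this is positive and at most $1-d+O_p(n^{-1/2})$. Given $\varepsilon$, the orthogonal parts of the $W_j$ are independent of $J$. The orthogonal component of the residual therefore has squared norm at most
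$$Cm^2(1-d/D)^2+O_p(R^2/s+D/\ell).$$
Since $1-d$ is bounded away from zero, (16) follows.

The same arguments apply to the full sample, with $\theta$ replaced by $\kappa\theta$, where $\kappa^2=N/n\ge1/2$. They give (15) with this replacement, and
$$\min_{\kappa\theta\|\beta\|_1\le d}\|y-X\beta\|_n^2\le(1-d)^2+O_p(m^2)\qquad(0\le d\le D_1).\tag{17}$$

### E.3 The selected penalty

A penalized fit minimizes the residual norm among vectors of no greater $\ell_1$ norm. By (15) and (16), every training fit with $d=\theta\|\hat\beta\|_1\le D_1$ satisfies
$$\tfrac14\min(r,r^2)+\theta\|\hat\beta_S\|_1\le C_Dm^2(1-d/D)^2+o_p(m^2).\tag{18}$$
The value $d=\theta\|\hat\beta\|_1$ always minimizes the convex function $V(d)^2+2\lambda(d/\theta)^q$. Moreover, $V(d)^2=(1-d)^2+o_p(D)$ uniformly on $[0,D_1]$.

For fixed $x\in(0,1]$, define
$$\lambda_1(x)=\theta(1-xD),\qquad \lambda_2(x)=\frac{\theta^2}2\Big(\frac1{xD}-1\Big).$$
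We use $q=1$ only when $D$ is constant. These values lie in $[1/n,1]$ for large $n$, and we round them to the grid with relative error $o(1)$.

At $\lambda_q(x)$, the convex function equals a constant plus $(d-xD)^2/(xD)^{q-1}$, up to $o_p(D)$ on $[0,D_1]$. The point $xD$ is at distance of order $D$ from both endpoints. By convexity, the minimizer is $d=xD\{1+o_p(1)\}$.

For $x=1$, (18) now gives $r=o_p(m)$. By Lemma 8, the selected training fits also have $r=o_p(m)$.

For $x<1$, every $\lambda\ge\lambda_q(x)$ gives $d\le xD\{1+o_p(1)\}$, since the $\ell_1$ norm of the fit is nonincreasing in $\lambda$. By (18), $(m/R)\|\hat\beta_S\|_1=O_p(m^3/\Delta)=o_p(m)$. Hence (13) gives, uniformly over these $\lambda$,
$$r\ge m-(m/R)\|\hat\beta_S\|_1-a\|\hat\beta\|_1\ge(1-x)m-o_p(m).$$
With probability tending to one, none of them is selected. Letting $x$ increase to one, we conclude that
$$\lambda_{\rm cv}\le\{1+o_p(1)\}\lambda_q(1).\tag{19}$$

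### E.4 The variance estimates

For $q=2$, use (17) and (19) with $d=D/(2-D)$:
$$\check\sigma^2_{\rm cv}\le(1-d)^2+2(1/D-1)d^2+o_p(D)=1-\frac D{2-D}+o_p(D).\tag{20}$$
Since $\bar\sigma^2=1+o_p(D)$, the choice $D=3\max(e_n,\Delta\ell^{1/2})$ proves (a).

For (b), any constant $D\in(0.95,1)$ is allowed. Use (17) and (19) with $q=1$ and $d=D$:
$$\hat\sigma^2_{\rm naive}\le\hat\sigma^2_{\rm cv}\le(1-D)^2+2\sqrt2\,D(1-D)+o_p(1).$$
Together with (20), this shows that these two estimators and $\check\sigma^2_{\rm cv}$ are at most $3(1-D)$ with probability tending to one.

It remains to treat $\hat\sigma^2_{\rm df}$. The constants below do not depend on $D$. With probability tending to one,
$$\max_{j\notin S}W_j^Tv\ge\ell^{1/2}/3\quad\text{for every unit vector }v\in\mathbb R^n .$$
Indeed, for fixed $v$, the maximum is below $\ell^{1/2}/2$ with probability at most $\exp(-p^{3/4})$. A $p^{-1}$-net of the sphere needs at most $(3p)^n$ points, and $\max_j\|W_j\|_2\le p$ with probability tending to one.

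Apply this bound in the directions $\pm\hat\varepsilon$ of the full-sample residual at $\lambda=\lambda_{\rm cv}$. Subtracting the two resulting conditions in (3) cancels the common factor and gives $\|\hat\varepsilon\|_n\le4\lambda/\delta$.

Since $\|\hat\varepsilon\|_n\le1/2$, the full-sample form of (15) gives $\|\hat\beta\|_1\ge c/\delta$. As $\|X\beta^*\|_n=o_p(1)$,
$$\langle\varepsilon,\hat\varepsilon\rangle_n=\|\hat\varepsilon\|_n^2+\lambda\|\hat\beta\|_1-\langle X\beta^*,\hat\varepsilon\rangle_n\ge\|\hat\varepsilon\|_n^2+c\lambda/\delta .$$
On our grid $n\lambda/\delta\ge1/\delta$, and $\ell=o(1/\delta)$. Thus (9) yields $1-\hat s/n\ge c\lambda/\delta$. By (19),
$$\hat\sigma^2_{\rm df}\le C\lambda/\delta\le C(1-D).$$
A diagonal argument, in which $D$ tends to one sufficiently slowly, proves (b). ∎

### E.5 Proof of Remark 7

Let $J$ index the $n$ largest scores $X_j^T\varepsilon/\|\varepsilon\|_2$, and let $\bar g$ be their mean. Since $p\ge n^2$, we have $\bar g^2\ge\{1-o_p(1)\}\ell$. Take $\beta=d\|\varepsilon\|_21_J/(n\bar g)$.

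The residual is $(1-d)\varepsilon$ plus an orthogonal vector whose squared $\|\cdot\|_n$ norm is $O_p(1/\ell)$. Also $\|\beta\|_1^2\le\{1+o_p(1)\}d^2n/\ell$. Hence
$$\check\sigma^2_\lambda\le(1-d)^2+2Ad^2+o_p(1).$$
Set $d=1/(1+2A)$. ∎
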